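# Matrix-Adapted Convex Regularizers Match Efficient Noiseless Decoders and Attain the Optimal Sampling Rate for I.I.D. Mixture Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity-preserving regularizers differ from classical ones in two respects: they are nonconvex, and they depend on the sensing matrix. This paper separates the effects of these features. Given any sensing matrix and any feedforward decoder built from linear maps and proximity operators, we construct a convex partially smoothed difference-of-convex (pSDC) regularizer, independent of the observation, which reproduces the null-space component of the decoder to any prescribed accuracy. For noiseless recovery of bounded signals to a prescribed accuracy, regularizers given by polynomial-size quadratic programs are therefore as powerful as polynomial-size circuits.

We then consider i.i.d. signals whose law mixes a finite alphabet with a Gaussian or a bounded, compactly supported density. With probability tending to one, a single convex program with $O(n)$ variables recovers the signal exactly and is stable under arbitrary noise. This holds above the message passing threshold for i.i.d. Gaussian matrices, and above the information-theoretic limit for suitable spatially coupled matrices. For sparse signals, both rates lie strictly below the Donoho–Tanner threshold. At the same rates, a nonconvexly regularized convex model agrees with oracle least squares to first order when the Gaussian noise level tends to zero after $n\to\infty$. We prove that convexly regularized least squares cannot do so. The constants are independent of $n$, but can be very large.

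**Index Terms:** compressed sensing, convexity-preserving regularizers, nonconvexly regularized convex models, phase transitions, spatial coupling

## I. Introduction

Variational methods estimate a signal $x_\star\in\mathbb R^n$ from $y=Ax_\star+\xi\in\mathbb R^m$, $m\le n$, by solving

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ J(x):=\tfrac12\|y-Ax\|^2+\lambda\Psi(x),\tag{1}$$

or its constrained counterpart

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ \Psi(x)\quad\text{subject to}\quad\|y-Ax\|\le\nu .\tag{2}$$

Convexity makes these problems reliable to solve, and it is usually thought to cost measurements. For a signal with $\varepsilon n$ nonzero entries, the $l_1$-norm needs $\delta_{\rm DT}(\varepsilon)n$ Gaussian measurements, where $\delta_{\rm DT}(\varepsilon)>\varepsilon$ is the Donoho–Tanner threshold [5]. Related barriers hold for large classes of convex penalties [6]–[8]. In contrast, approximate message passing (AMP) with spatially coupled matrices succeeds at every sampling rate above $\varepsilon$ [9], [10].

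Convexity-preserving (CP) regularizers [2]–[4] aim to combine the accuracy of nonconvex methods with a convex cost function. Zhang and Yamada [1] unified them in the partially smoothed difference-of-convex (pSDC) class, and studied the resulting nonconvexly regularized convex (NRC) models. Such regularizers are tuned to $A$, so the barriers above do not directly apply to them. Three questions remain:

1. Which estimators can a convex pSDC model represent?
2. Can such a model lower the number of measurements needed for recovery?
3. Which gains come from the dependence on $A$, and which require a nonconvex regularizer?

Throughout this paper, $\Psi$ may depend on $A$ and on the signal and noise models, but never on $y$. Without this restriction, any decoder $\mathcal N$ could be imitated by the penalty $\|x-\mathcal N(y)\|^2$. Our contributions are as follows.

1. Any feedforward network of proximity operators can be compiled into a convex pSDC regularizer that reproduces its null-space component to any accuracy (Theorem 1 and Corollary 1). For noiseless recovery of bounded signals, this extends to all polynomial-size Boolean decoders (Corollary 2).
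2. For the i.i.d. mixture signals of Assumption 1, one convex program achieves exact and stable recovery with probability tending to one. It does so down to the AMP threshold for i.i.d. Gaussian matrices, and down to the optimal rate $\varepsilon$ for spatially coupled matrices with additional Gaussian rows (Theorem 3).
3. At the same rates, an NRC model matches oracle least squares to first order in small Gaussian noise (Theorem 3). No convex regularizer in (1) does so, even if it depends on $A$ (Proposition 1).

These results concern what convex models can achieve. The constructed models contain weights of very different magnitudes, and we do not claim that they are faster than the decoders they represent.

Section II collects preliminaries and earlier work. Section III presents the representability theorem. Section IV gives deterministic recovery conditions, and Section V verifies them for random signals. Section VI concludes the paper. Proofs are in the appendices.

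## II. Preliminaries

### A. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^\dagger$ for the pseudo-inverse, and $P:=I-A^\dagger A$ for the projector onto $\ker A$. For an index set $S$, the symbols $x_S$ and $A_S$ denote the corresponding entries and columns. The class of proper lower semicontinuous convex functions is $\Gamma_0$. For $f\in\Gamma_0$, we denote its conjugate by $f^*$ and its proximity operator by $\mathrm{Prox}_f$. Infimal convolution is written $\Box$, and $q_H(z):=\frac12z^THz$. "With high probability" means with probability tending to one as $n\to\infty$.

A pSDC regularizer [1] has the form

$$\Psi(x)=\psi_1(x)-(\psi_2\Box\phi)(Mx),\tag{3}$$

with kernels $\psi_1,\psi_2\in\Gamma_0$, an analysis matrix $M$, and a smooth convex function $\phi$. All smoothing functions in this paper are quadratic.

**Definition 1.** A *proximal network* of depth $T$ and gain $\Lambda\ge1$ is a map $\mathcal N:\mathbb R^m\to\mathbb R^n$, $u\mapsto z_T$, given by

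$$z_l=\mathrm{Prox}_{f_l}\Big(U_lu+\sum_{j<l}W_{lj}z_j\Big),\qquad l=1,\dots,T,\tag{4}$$

where $f_l\in\Gamma_0$, $\|U_l\|\le\Lambda$, $\|W_{lj}\|\le\Lambda$, and $\|\mathrm{Prox}_{f_l}(0)\|\le\Lambda\sqrt n$. Its *size* is the dimension of $z=(z_1,\dots,z_T)$. It is *separable* if every $f_l$ is a sum of univariate functions.

The choice $f_l=0$ gives a linear layer, and biases are linear terms in $f_l$. Every nondecreasing $1$-Lipschitz scalar function, including the ReLU, is a proximity operator [23].

### B. Related Works

*1) CP regularizers.* The generalized minimax concave penalty [2] and its extensions [3], [4] use fixed kernels and tune the smoothing function to $A$. Under their usual convexity conditions, the subtracted term is constant along $\ker A$. A solution $\hat x$ of (1) then minimizes $\psi_1$ on $\hat x+\ker A$. Hence these models cannot output a signal that fails to minimize the kernel under its own measurements. We instead use the freedom in (3) to adapt the kernels and the analysis matrix. Gribonval and Machart [15] showed that posterior means solve regularized least-squares problems with matrix-dependent penalties. Those penalties are implicit, and need not be convex or efficiently computable.

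*2) Convex barriers and message passing.* Celentano and Montanari [6] bound the error of symmetric convex penalties under Gaussian designs, subject to a width condition. Tan, Yang and Rush [7] treat right-rotationally invariant designs, and Oymak et al. [8] treat combinations of norms. None of these works adapts the penalty to the realization of $A$.

Following [9], Donoho, Javanmard and Montanari [10] proved that AMP attains the information dimension bound of Wu and Verdú [13]. Their guarantee is a vanishing asymptotic mean square error, and they note that their analysis does not give exact recovery. We use their theorem as an input.

*3) Computation inside convex programs.* Linear programs can simulate circuits [16], and broad classes of maps are solutions of parametric convex programs [17], [18]. In those constructions the parameter may enter the program freely, whereas in (1) and (2) it enters only through $y-Ax$.

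Our use of geometrically weighted layer energies to suppress feedback follows Xie and Seung [19]. The estimator represented in Corollary 1 is closely related to null-space networks [20]. Refining a pilot estimate by a modified $l_1$ problem is also classical [21], but that penalty is rebuilt for each observation.

## III. Representability of the pSDC Regularizers

### A. Abstract Formulation

Fix $A$, a proximal network $\mathcal N$, and an accuracy $\alpha\in(0,1]$. Set

$$\Gamma:=(1+\Lambda)^T,\qquad\theta:=\frac{\alpha}{2\Gamma},\qquad\beta_l:=\theta^{-2(T+1-l)},\qquad\kappa:=4T\Lambda^2\beta_1 .$$

Let $f(z):=\sum_l\beta_lf_l(z_l)$. Define a symmetric matrix $H$ and a matrix $M$ by

$$z^THz:=\sum_l\beta_l\Big(\|z_l\|^2-2\sum_{j<l}\langle z_l,W_{lj}z_j\rangle\Big),$$

$$\langle z,Mx\rangle:=\sum_l\beta_l\langle z_l,U_lAx\rangle+\langle z_T,x\rangle .$$

The proposed regularizer is the following instance of (3):

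$$g(x):=\tfrac12\|x\|^2+\tfrac\kappa2\|Ax\|^2-(f^*\Box q_{H^{-1}})(Mx).\tag{5}$$

**Theorem 1.** *Let $D(x):=\sqrt n+\|x\|+\|Ax\|$. Then the following holds.*

1. *We have $H\succ0$ and $\frac12I+\kappa A^TA\succeq M^TH^{-1}M$. The function $g-\frac14\|\cdot\|^2$ is convex, and $\nabla g$ is $(1+\kappa\|A\|^2)$-Lipschitz.*
2. *For every $x\in\mathbb R^n$,*

$$\nabla g(x)=x-\mathcal N(Ax)+A^Tp(x)+e(x),\tag{6}$$

*where $\|e(x)\|\le\alpha D(x)$ and $\|p(x)\|\le\kappa\Gamma D(x)$.*

*Proof.* See Appendix B. ∎

The matrix inequality in 1) is an overall-convexity condition of the type in [1, Corollary 1]. The point of (6) is that the large terms needed for convexity contribute only a vector in the range of $A^T$. The Lagrange multiplier of the constraint $Ax=y$ absorbs this vector. On the feasible set, $g$ therefore behaves like $\frac12\|x-\mathcal N(y)\|^2$, although it was chosen before $y$ was observed.

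By Fact 1 in Appendix A, we also have

$$g(x)=\min_z\Big\{f(z)+\tfrac12z^THz-\langle z,Mx\rangle+\tfrac12\|x\|^2+\tfrac\kappa2\|Ax\|^2\Big\}.\tag{7}$$

The quadratic form in (7) is positive definite by 1). Thus the model needs one auxiliary variable per neuron. For a ReLU network, it is a convex quadratic program.

### B. Consequences for Convex Regularization

**Corollary 1.** *Suppose that $A$ has full row rank. For every proximal network $\mathcal N$ and every $\eta>0$, there are $\alpha,\lambda>0$ such that the solution of (1) with $\Psi=g$ satisfies*

$$\|\hat x(y)-A^\dagger y-P\mathcal N(y)\|\le\eta(1+\|y\|)\qquad\text{for all }y\in\mathbb R^m .$$

*Proof.* See Appendix C. ∎

**Example 1 (Arbitrary noise levels).** The represented estimator has squared error

$$\|P(\mathcal N(y)-x_\star)\|^2+\|A^\dagger\xi\|^2 .$$

It therefore loses at most $\|A^\dagger\xi\|^2$ against $\mathcal N$, for every signal and every noise vector.

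Let $A$ have i.i.d. $\mathsf N(0,1/m)$ entries, with $m\le n-2$, and let $\xi\sim\mathsf N(0,\sigma^2I)$ be independent of $A$. Then $\mathbb E\|A^\dagger\xi\|^2=\sigma^2m^2/(n-m-1)$. For $m=O(k\log n)$ and $k=o(n/\log^2n)$, this is $o(\sigma^2k)$. It is negligible even against the error of least squares on a known support of size $k$.

Without noise, the construction also covers discontinuous algorithms.

**Corollary 2.** *Let $\mathcal X\subset[-1,1]^n$, and let $A$ be rational with $\|Ax\|_\infty\le\frac12$ on $\mathcal X$. Let $b\ge1$ be an integer and let $\eta\in(0,1]$ be a power of two. Suppose that a Boolean circuit of size $s$ has the following property: for every $x_\star\in\mathcal X$, given any $u\in2^{-b}\mathbb Z^m$ with $\|u-Ax_\star\|_\infty\le2^{-b}$, it outputs a fixed-point vector within $\eta$ of $x_\star$ in the $l_\infty$-norm.*

*Then there is a strongly convex regularizer $g$, given by a quadratic program (7), such that*

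$$\Big\|\underset{Ax=Ax_\star}{\arg\min}\,g(x)-x_\star\Big\|\le2\eta\sqrt n\qquad\text{for all }x_\star\in\mathcal X .$$

*The program can be constructed from the circuit in time polynomial in $s$, $b$, $\log(1/\eta)$ and the bit size of $A$.*

*Proof.* See Appendix C. ∎

Thus, for such a recovery task, a superpolynomial lower bound on the size of matrix-adapted quadratic programming regularizers would also be a lower bound for Boolean circuits.

**Example 2 ($2k$ measurements).** Let $2k\le n$ and $A_{ji}=(i/n)^j/(2n)$ for $0\le j<2k$ and $1\le i\le n$. For every $\eta\in(0,1]$, a convex quadratic program of size polynomial in $n$ and $\log(1/\eta)$ recovers every $k$-sparse vector in $[-1,1]^n$ to accuracy $\eta$. Appendix C derives this from Prony's method. In comparison, uniform recovery by $l_1$-minimization needs order $k\log(n/k)$ measurements [24]. This example is not stable under noise. Stable recovery is the subject of the next two sections.

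## IV. An NRC Model and Its Recovery Conditions

### A. The Proposed Model

Let $\mathcal A\subset\mathbb R$ be a nonempty finite alphabet, and put $d(t):=\mathrm{dist}(t,\mathcal A)$. Sparse signals correspond to $\mathcal A=\{0\}$. Let $S:=\{i:x_{\star,i}\notin\mathcal A\}$.

**Definition 2.** For $K\ge1$, the pair $(A,x_\star)$ is *$K$-regular* if:

- (a) $\|A\|\le K$ and $\|x_\star\|\le K\sqrt n$;
- (b) $\|h\|\le K\big(\|Ah\|+\|h_{S^c}\|_1/\sqrt n\big)$ for all $h\in\mathbb R^n$;
- (c) $\#\{i:0<d(x_{\star,i})\le t\}\le Ktn$ for all $t\ge n^{-1/4}$.

Condition (b) does not compare $\|h_S\|_1$ with $\|h_{S^c}\|_1$, and it can hold when $m$ is only slightly larger than $|S|$. It implies that $A_S$ is injective. The *oracle estimator*, which knows $S$ and $x_{\star,S^c}$, is

$$x^{\rm or}_S:=x_{\star,S}+A_S^\dagger\xi,\qquad x^{\rm or}_{S^c}:=x_{\star,S^c}.$$

Let $\Delta$ be the smallest gap in $\mathcal A$, with $\Delta=\infty$ for a singleton. Set

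$$\tau:=\min\Big\{\frac\Delta2,\frac1{64K^3}\Big\},\qquad\alpha:=\frac{\tau}{128K^3}.\tag{8}$$

Let $\mathrm{mcp}(t):=\int_0^t(1-s/\tau)_+\,ds$ be the minimax concave penalty [22]. For $0\le\gamma\le\tau$, define

$$\rho_\gamma(t):=2\,\mathrm{mcp}(d(t))-\min\{d(t),\gamma\},\qquad
\Theta_\gamma(x):=\sum_{i=1}^n\rho_\gamma(x_i)+\frac8\tau g(x),\tag{9}$$

where $g$ is built from a network $\mathcal N$ with the accuracy $\alpha$ in (8).

Every jump of $\rho_\gamma'$ is upward, and $\rho_\gamma''\ge-2/\tau$ on each smooth piece. Hence $\rho_\gamma(t)+t^2/\tau$ is convex. By Theorem 1, every $\Theta_\gamma$ is strongly convex.

We use $\Theta_0$ as the regularizer in (2). In (1), we use the pSDC regularizer

$$\Psi_\lambda:=\Theta_0-\Theta_\gamma\Box\phi,\qquad\phi(z):=\frac{\|Az\|^2}{4\lambda},\qquad\gamma:=\lambda^{2/3}\le\tau.\tag{10}$$

Its two kernels differ by a capped distance to the alphabet, as in the capped-$l_1$ construction of [1, Example 2]. The cost function is

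$$J(x)=\Big(\tfrac12\|y-Ax\|^2-\tfrac14\|Ax\|^2\Big)+\lambda(\phi-\Theta_\gamma\Box\phi)(x)+\lambda\Theta_0(x).$$

By Fact 1, it is strongly convex for every $A$ and $y$.

### B. The Recovery Conditions

**Theorem 2.** *There are $C,\lambda_0>0$, depending only on $\mathcal A$, $K$, $T$ and $\Lambda$, with the following property. Suppose that $n\ge\tau^{-4}$, that $(A,x_\star)$ is $K$-regular, and that*

$$\|\mathcal N(Ax_\star)-x_\star\|\le\alpha\sqrt n.\tag{11}$$

1. *For every $\xi$ and every $\nu\ge\|\xi\|$, the solution of (2) with $\Psi=\Theta_0$ satisfies $\|\hat x-x_\star\|\le C\nu$. In particular, noiseless recovery is exact.*
2. *Let $n^{-3/8}\le\lambda\le\lambda_0$ and $\zeta:=A^T(y-Ax^{\rm or})$. Suppose that*

$$\|\xi\|\le\lambda\sqrt n,\qquad\|(|\zeta|-\lambda/2)_+\|\le\lambda^{4/3}\sqrt n,\tag{12}$$

*where the absolute value and positive part act entrywise. Then the solution of (1) with $\Psi=\Psi_\lambda$ satisfies $\|\hat x-x^{\rm or}\|\le C\lambda^{4/3}\sqrt n$.*

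*Proof.* See Appendix D. ∎

The network only needs a fixed accuracy on noiseless data. The convex model turns that accuracy into exact recovery, and the same $g$ serves for all noise levels.

## V. Sampling Thresholds for Random Signals

### A. Achievable Rates

**Assumption 1.** The entries of $x_\star$ are i.i.d. with law $\mu=(1-\varepsilon)\mu_d+\varepsilon\mu_c$, where $0\le\varepsilon<1$. The law $\mu_d$ is supported on $\mathcal A$. The law $\mu_c$ is either a nondegenerate Gaussian or has a bounded, compactly supported density. The law $\mu$ is not a point mass, and $x_\star$ is independent of $A$.

This includes Bernoulli–Gaussian and finite-alphabet signals. Let $\mathrm{mmse}(s)$ be the minimum mean square error for estimating $X\sim\mu$ from $\sqrt sX+\mathsf N(0,1)$, and put

$$\delta_{\rm AMP}:=\sup_{s>0}\,s\cdot\mathrm{mmse}(s).$$

Since $s\cdot\mathrm{mmse}(s)\to\varepsilon$ as $s\to\infty$ [14], we have $\delta_{\rm AMP}\ge\varepsilon$. We let $m/n\to\delta<1$ in either of two settings.

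- **(G)** $\delta>\delta_{\rm AMP}$, and $A$ has i.i.d. $\mathsf N(0,1/m)$ entries.
- **(SC)** $\delta>\varepsilon$, and $A$ stacks two independent matrices $A_1$ and $A_2$. Here $A_1$ is the spatially coupled matrix of Fact 3 at a rate $\delta_1\in(\varepsilon,\delta)$. The matrix $A_2$ has $m_2=\lfloor(\delta-\delta_1)n\rfloor$ rows and i.i.d. $\mathsf N(0,1/m_2)$ entries.

**Theorem 3.** *Suppose that Assumption 1 and either (G) or (SC) hold. There are constants $K,C,\sigma_0>0$, independent of $n$, and separable networks of size $O(n)$, built from $A$ and the model, for which the regularizers (9) and (10) satisfy the following.*

1. *With high probability, $x_\star$ is the unique minimizer of $\Theta_0$ subject to $Ax=Ax_\star$. On the same event, the solution of (2) has error at most $C\nu$, simultaneously for all $\xi$ and all $\nu\ge\|\xi\|$.*
2. *Fix $\sigma\in(0,\sigma_0]$, let $\xi\sim\mathsf N(0,\sigma^2I)$ be independent of $(A,x_\star)$, and put $\lambda=4K\sigma\sqrt{\log(1/\sigma)}$. With high probability, the solution of (1) with $\Psi=\Psi_\lambda$ satisfies*

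$$\frac{\|\hat x-x^{\rm or}\|}{\sigma\sqrt n}\le C\sigma^{1/3}\log^{2/3}(1/\sigma).$$

*Proof.* See Appendix E. ∎

**Remark 1 (The rates).** The rate in (SC) is optimal. If $m<|S|$, then even given $S$ and $x_{\star,S^c}$, the conditional law of $x_\star$ given $Ax_\star$ has no atoms. Exact recovery then has probability zero.

For $\mathcal A=\{0\}$ and $0<\varepsilon<1$, we also have $\delta_{\rm AMP}<\delta_{\rm DT}(\varepsilon)$. Indeed, $\delta_{\rm DT}(\varepsilon)$ is the minimax risk of soft thresholding at unit noise [25]. The posterior mean is strictly increasing, so it is not a soft thresholding rule with positive threshold. The continuous function $s\cdot\mathrm{mmse}(s)$ is therefore strictly below $\delta_{\rm DT}(\varepsilon)$ at every $s$. So are its limits $0$ and $\varepsilon$ at the two ends of $(0,\infty)$.

**Remark 2 (The noise constant).** Given $(A,S)$, the oracle has risk $\sigma^2\,\mathrm{tr}\,(A_S^TA_S)^{-1}$. In (G) with $\varepsilon>0$, this is asymptotic to $\sigma^2n\varepsilon\delta/(\delta-\varepsilon)$.

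If $\mu_c$ is Gaussian with variance $v$, the Bayes risk given the oracle's information is $\sigma^2\,\mathrm{tr}\,(A_S^TA_S+\sigma^2v^{-1}I)^{-1}$. Under Definition 2(b), the ratio of these risks is $1+O(\sigma^2)$. In this case, no estimator has a smaller first-order risk than the oracle.

### B. The Role of Nonconvexity

The first part of Theorem 3 uses a convex regularizer. The second part cannot be obtained with one.

**Proposition 1.** *In the setting of Theorem 3, there are $c,\sigma_1>0$ with the following property. Fix $\sigma\in(0,\sigma_1]$, and let the noise be Gaussian as in part 2). Let $\Psi\in\Gamma_0$ and $\lambda>0$ depend arbitrarily on $(A,\mu,\sigma)$. Then*

$$\limsup_{n\to\infty}\ \mathbb P\big\{\text{(1) has a minimizer within }c\sigma\sqrt n\text{ of }x^{\rm or}\big\}\le\tfrac12 .$$

*Proof.* See Appendix F. ∎

## VI. Conclusion

A convex pSDC regularizer adapted to the sensing matrix can reproduce the null-space component of any proximal network. For the i.i.d. mixture signals considered here, this gives exact and stable convex recovery down to the AMP threshold for Gaussian matrices, and down to the information-theoretic limit with spatial coupling. Dependence on the matrix suffices for these rates. In regularized least squares at these rates, nonconvexity is needed to match the oracle in small noise, and an overall-convex model achieves this. We have not addressed optimality at a fixed noise level and a fixed sampling rate, or the construction of well-conditioned models with the same thresholds.

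## Appendix A: Known Facts

**Fact 1 (Quadratic smoothing; [23], see also [1, Proposition 1]).** Let $f\in\Gamma_0$, and let $q$ be a positive semidefinite quadratic form. Suppose that the infimum defining $(f\Box q)(x)$ is attained at some $z_x$ for every $x$. Then $f\Box q$ is convex and differentiable, with gradient $\nabla q(x-z_x)\in\partial f(z_x)$. Moreover, $q-f\Box q$ is convex, being a supremum of affine functions.

If $H\succ0$, then $f^*\Box q_{H^{-1}}=(f+q_H)^*$. Its gradient at $c$ is the minimizer of $f+q_H-\langle c,\cdot\rangle$.

**Fact 2 (Gordon [26]).** Let $w(\mathcal T):=\mathbb E\sup_{h\in\mathcal T}\langle u,h\rangle$, where $u\sim\mathsf N(0,I_n)$. If $\mathcal T$ is a subset of the unit sphere and $G\in\mathbb R^{m\times n}$ is standard Gaussian, then for $t>0$,

$$\mathbb P\Big\{\inf_{h\in\mathcal T}\|Gh\|\le\sqrt{m-1}-w(\mathcal T)-t\Big\}\le e^{-t^2/2}.$$

For bounded sets, $w$ is additive under Minkowski sums. The Sudakov–Fernique inequality gives $w(B\mathcal T)\le\|B\|w(\mathcal T)$.

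**Fact 3 (AMP; [11], [12], and [10, Theorem 1.7] with $\sigma=0$).** Suppose that Assumption 1 holds and $y=Ax_\star$. Bayes-optimal AMP starts from a constant vector and iterates

$$x^{t+1}=\eta_t\big(x^t+(Q^t\odot A)^Tr^t\big),\qquad r^t=y-Ax^t+b^t\odot r^{t-1},\tag{13}$$

where $\odot$ is the entrywise product and the initial memory term is zero. Almost surely,

$$\lim_{t\to\infty}\limsup_{n\to\infty}\frac1n\|x^t-x_\star\|^2=0$$

in each of the following cases:

1. $A$ is as in (G). In this case, state evolution contracts the effective noise variance by a factor of at most $\delta_{\rm AMP}/\delta$ per step.
2. $A$ is drawn from the spatially coupled ensemble constructed in [10] for any given rate above $\varepsilon$.

In both cases, $\|A\|=O(1)$ with high probability. The matrix $Q^t$ is deterministic and block-constant, with the number of blocks and their values independent of $n$. The map $\eta_t$ applies scalar posterior means at deterministic positive noise levels. The vector $b^t$ is block-constant. Its values are linear combinations of blockwise averages of $\eta_{t-1}'$, and converge almost surely to deterministic limits by state evolution.

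The regularity needed here holds under Assumption 1. The derivatives $\eta_t'$ and $\eta_t''$ are multiples of the posterior variance and third central moment. These are bounded when $\mu$ has compact support. When $\mu_c$ is Gaussian and $\varepsilon>0$, they are bounded because the posterior weight of the atoms decays at a Gaussian rate in the observation.

## Appendix B: Proof of Theorem 1

1) Put $\tilde z_l:=\sqrt{\beta_l}\,z_l$. Since $\sqrt{\beta_l/\beta_j}=\theta^{l-j}$ and $\Lambda T\le\Gamma$,

$$z^THz\ge\|\tilde z\|^2-2\theta\Lambda\sum_{j<l}\|\tilde z_l\|\|\tilde z_j\|\ge(1-\theta\Lambda T)\|\tilde z\|^2\ge\tfrac12\|\tilde z\|^2 .$$

Thus $H\succ0$. Moreover,

$$|\langle z,Mx\rangle|\le\|\tilde z\|\big(\Lambda\sqrt{T\beta_1}\,\|Ax\|+\theta\|x\|\big).$$

Using $\theta\le\frac14$, we obtain

$$x^TM^TH^{-1}Mx=\sup_{z\ne0}\frac{\langle z,Mx\rangle^2}{z^THz}\le\kappa\|Ax\|^2+4\theta^2\|x\|^2\le\kappa\|Ax\|^2+\tfrac12\|x\|^2 .$$

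Hence $g(x)-\frac14\|x\|^2$ is the sum of a positive semidefinite quadratic form and $(q_{H^{-1}}-f^*\Box q_{H^{-1}})(Mx)$. It is convex by Fact 1. The function $\frac12\|x\|^2+\frac\kappa2\|Ax\|^2-g(x)$ is also convex, which gives the Lipschitz bound on $\nabla g$.

2) We use the following implication, proved by induction, for nonnegative numbers:

$$a_l\le\Lambda\Big(c+\sum_{j<l}a_j\Big)\ \text{ for all }l\le T\quad\Longrightarrow\quad\sum_la_l\le\Gamma c.\tag{14}$$

Proximity operators are nonexpansive, so (14) shows that $\mathcal N$ is $\Gamma$-Lipschitz. It also shows that the states $z_l^\circ$ of (4) on input $Ax$ satisfy

$$Z^\circ:=\sum_l\|z_l^\circ\|\le\Gamma(\sqrt n+\|Ax\|).$$

Let $z$ be the minimizer in (7), and put $Z:=\sum_l\|z_l\|$. Dividing the optimality condition for block $l$ by $\beta_l$ gives

$$z_l=\mathrm{Prox}_{f_l}\Big(U_lAx+\sum_{j<l}W_{lj}z_j+b_l\Big),\qquad
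b_l:=\sum_{j>l}\theta^{2(j-l)}W_{jl}^Tz_j+\mathbf 1_{\{l=T\}}\theta^2x .$$

Here $\|b_l\|\le\Lambda\theta^2(Z+\|x\|)$. With $E:=\sum_l\|z_l-z_l^\circ\|$, implication (14) yields

$$E\le\Gamma\theta^2(Z+\|x\|)\le\Gamma\theta^2(Z^\circ+E+\|x\|).$$

Since $\Gamma\theta^2\le\frac12$, we get $E\le2\Gamma^2\theta^2D(x)\le\alpha D(x)$. Consequently $Z\le(\Gamma+1)D(x)$.

By Fact 1, $\nabla g(x)=x+\kappa A^TAx-M^Tz$. This is (6) with

$$e(x)=z_T^\circ-z_T,\qquad p(x)=\kappa Ax-\sum_l\beta_lU_l^Tz_l .$$

Finally, $\|e(x)\|\le E$. Since $\beta_1\Lambda\le\kappa/4$ and $\Gamma\ge2$, we have $\|p(x)\|\le\kappa\big(1+\frac{\Gamma+1}4\big)D(x)\le\kappa\Gamma D(x)$. ∎

## Appendix C: Proofs for Section III-B

*Proof of Corollary 1.* Put $u:=A\hat x$ and $F(u):=A^\dagger u+P\mathcal N(u)$. The map $F$ is Lipschitz. Optimality gives $A^T(y-u)=\lambda\nabla g(\hat x)$, so $P\nabla g(\hat x)=0$. By (6),

$$\hat x=F(u)-Pe(\hat x).\tag{15}$$

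For $\alpha\le\frac12$, this gives $\|\hat x\|\le c_1(1+\|u\|)$ and $\|\hat x-F(u)\|\le\alpha c_1(1+\|u\|)$, where $c_1$ is independent of $\alpha$, $\lambda$ and $y$. Full row rank and Theorem 1 give

$$\|y-u\|\le\lambda\|A^\dagger\|\|\nabla g(\hat x)\|\le\lambda c_2(1+\|u\|),$$

where $c_2$ is independent of $\lambda$ and $y$. If $\lambda c_2\le\frac12$, then $1+\|u\|\le2(1+\|y\|)$. Choosing first $\alpha$ and then $\lambda$ small proves the claim. ∎

*Proof of Corollary 2.* We first convert the circuit into a ReLU network. Taking a median of shifted copies to remove discontinuities is a device known from approximation theory [27].

Let $\omega:=1/(2m+1)$. For $j=0,\dots,2m$, put $t_{ij}:=2^bu_i+j\omega$, where $u=Ax_\star$. For each $j$, the vector $(2^{-b}\lfloor t_{ij}\rfloor)_i$ is a valid circuit input.

The function $\min\{1,(1+t/\omega)_+\}$ is a difference of two ReLUs. It equals $\mathbf 1_{\{t\ge0\}}$ outside $(-\omega,0)$. Successive comparison with, and subtraction of, powers of two therefore extracts the binary digits of $\lfloor t_{ij}\rfloor+2^b$ exactly, unless the fractional part of $t_{ij}$ exceeds $1-\omega$. For each $i$, this exception occurs for at most one $j$. Hence at least $m+1$ shifts give correct digits in all coordinates.

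Run a copy of the circuit for each shift, using $\mathrm{NAND}(a,a')=1-(a+a'-1)_+$. Convert the output digits to numbers by linear maps. Then take coordinatewise medians with a sorting network, whose maxima and minima are ReLU-computable. A majority of the outputs are accurate, so their median is accurate too. The resulting network satisfies $\|\mathcal N(Ax_\star)-x_\star\|\le\eta\sqrt n$ on $\mathcal X$. Its size, its depth and $\log\Lambda$ are polynomially bounded.

Apply Theorem 1 with $\alpha=\eta/8$ and integer $\Lambda$. All coefficients in (7) have polynomial bit size. The constrained minimizer satisfies (15), so $h:=\hat x-x_\star$ obeys

$$\|h\|\le\eta\sqrt n+\alpha(3\sqrt n+\|h\|).$$

Thus $\|h\|\le2\eta\sqrt n$. ∎

*Proof for Example 2.* By Corollary 2, it suffices to give a polynomial-time decoder. Lagrange interpolation shows that square Vandermonde matrices on at most $2k$ of the nodes $i/n$ have inverses of norm $n^{O(k)}$. Let $B:=n^{C_0k}$ for a large absolute constant $C_0$.

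By the pigeonhole principle, there is $t\in\{2^{-b}B^j:0\le j\le k\}$ such that no entry of $x_\star$ has magnitude in $(t,Bt]$. Let $I:=\{i:|x_{\star,i}|>Bt\}$ and $\ell:=|I|$. The rounded data differ entrywise by at most $2t$ from $\bar y:=A_Ix_{\star,I}$.

The nonleading coefficients of $\prod_{i\in I}(z-i/n)$ solve Prony's system

$$\sum_{a<\ell}p_a\bar y_{a+j}=-\bar y_{\ell+j},\qquad0\le j<\ell .$$

Its matrix is $V\,\mathrm{diag}(x_{\star,I})V^T/(2n)$ with $V$ Vandermonde, so its inverse has norm at most $n^{O(k)}/(Bt)$. Using the rounded data changes the coefficients by at most $n^{O(k)}/B$. The exact polynomial has magnitude at least $n^{-\ell}$ at every node outside $I$. For large $C_0$, the $\ell$ nodes at which the computed polynomial is smallest in magnitude are therefore exactly $I$. Least squares on $I$ leaves a residual of at most $2t\sqrt n$.

Run this procedure in rational arithmetic for every $0\le\ell\le k$, skipping singular systems, and keep the candidate with the least residual. It differs from $x_\star$ in at most $2k$ entries, so its error is at most $n^{O(k)}B^k2^{-b}$. Hence $b=O(k^2\log n+\log(1/\eta))$ suffices. ∎

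## Appendix D: Proof of Theorem 2

Constants $C_1,C_2,\dots$ depend only on $\mathcal A$, $K$, $T$ and $\Lambda$. Let $\partial\rho_\gamma(t)$ be the interval between the one-sided derivatives of $\rho_\gamma$ at $t$. It lies in $[-2,2]$, contains $[-1,1]$ when $t\in\mathcal A$, and equals $\{0\}$ when $d(t)>\tau$. The subgradients of $\Theta_\gamma$ at $x$ are the vectors $s+\frac8\tau\nabla g(x)$ with $s_i\in\partial\rho_\gamma(x_i)$.

1) Fix $h\in\mathbb R^n$ and $\gamma\in[0,\tau]$. Choose $s_i\in\partial\rho_\gamma(x_{\star,i})$, with $s_i=\mathrm{sign}(h_i)$ for $i\notin S$. Definition 2(c) and (8) give

$$\|s_S\|\le2\sqrt{K\tau n}\le\frac{\sqrt n}{4K}.$$

Since $D(x_\star)\le3K^2\sqrt n$, Theorem 1 and (11) give

$$\frac8\tau\|x_\star-\mathcal N(Ax_\star)+e(x_\star)\|\le\frac{32K^2\alpha}{\tau}\sqrt n=\frac{\sqrt n}{4K}.$$

By Definition 2(b), $\|h_{S^c}\|_1\ge\sqrt n(\|h\|/K-\|Ah\|)$. The subgradient inequality, together with (6) and the bound on $p(x_\star)$, now yields

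$$\Theta_\gamma(x_\star+h)-\Theta_\gamma(x_\star)\ge\sqrt n\Big(\frac{\|h\|}{2K}-C_1\|Ah\|\Big).\tag{16}$$

For the solution of (2), take $\gamma=0$ and $h=\hat x-x_\star$. The left side is nonpositive because $x_\star$ is feasible, and $\|Ah\|\le2\nu$. Thus $\|h\|\le4KC_1\nu$.

2) Take $\lambda_0\le\tau^{3/2}$ and $\gamma=\lambda^{2/3}$.

*Step 1: localization.* We have $J(x)=\max_vL(x,v)$, where

$$L(x,v):=\tfrac12\|y-Ax\|^2+\lambda\Theta_0(x)-\lambda\Theta_\gamma(v)-\tfrac14\|A(x-v)\|^2$$

is convex in $x$ and concave in $v$. Let $\hat v$ maximize $L(\hat x,\cdot)$. By Fact 1 and optimality,

$$\tfrac12A^TA(\hat x-\hat v)\in\lambda\partial\Theta_\gamma(\hat v),\qquad
A^T(y-A\hat x)+\tfrac12A^TA(\hat x-\hat v)\in\lambda\partial\Theta_0(\hat x).\tag{17}$$

Thus $(\hat x,\hat v)$ is a saddle point, and $L(\hat x,x_\star)\le L(x_\star,\hat v)$. With $h:=\hat x-x_\star$ and $w:=\hat v-x_\star$, this reads

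$$\tfrac14\|Ah\|^2+\tfrac14\|Aw\|^2+\lambda[\Theta_0(\hat x)-\Theta_0(x_\star)]+\lambda[\Theta_\gamma(\hat v)-\Theta_\gamma(x_\star)]\le\langle\xi,Ah\rangle .$$

Apply (16) to both brackets, use $\|\xi\|\le\lambda\sqrt n$, and complete the squares in $\|Ah\|$ and $\|Aw\|$. We obtain

$$\|h\|+\|w\|\le C_2\lambda\sqrt n.\tag{18}$$

*Step 2: cancellation of the bias.* Subtracting the inclusions in (17) gives

$$\lambda^{-1}A^T(y-A\hat x)=s-s'+\frac8\tau\big(\nabla g(\hat x)-\nabla g(\hat v)\big),$$

where $s_i\in\partial\rho_0(\hat x_i)$ and $s_i'\in\partial\rho_\gamma(\hat v_i)$.

Call $i$ *bad* if $|h_i|\ge\gamma$, $|w_i|\ge\gamma$, or $0<d(x_{\star,i})\le2\gamma$. Call it *good* otherwise. Since $\gamma\ge n^{-1/4}$, (18) and Definition 2(c) bound the number of bad indices by

$$(C_2^2\lambda^2/\gamma^2+2K\gamma)n\le C_3\lambda^{2/3}n.$$

Define a vector $t$, with $t_S:=0$, by considering three cases.

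- Let $i\in S$ be good. The interval between $\hat x_i$ and $\hat v_i$ stays at distance greater than $\gamma$ from $\mathcal A$. There $\rho_\gamma'=\rho_0'$, and this derivative is $(2/\tau)$-Lipschitz. Hence $|s_i-s_i'|\le2|h_i-w_i|/\tau$.
- Let $i\notin S$ be good. Then $|s_i'|\le1$, and $s_i=2a_i-2h_i/\tau$ for some subgradient $a_i$ of $|\cdot|$ at $h_i$. Put $t_i:=2a_i-s_i'$.
- Let $i$ be bad. If $i\notin S$, put $t_i:=\mathrm{sign}(h_i)$. Whether or not $i\in S$, we have $|s_i-s_i'-t_i|\le5$.

In every case with $i\notin S$, we have $t_ih_i\ge|h_i|$. By (18) and the Lipschitz bound on $\nabla g$,

$$A^T(y-A\hat x)=\lambda(t+r),\qquad\|r\|\le C_4\lambda^{1/3}\sqrt n.\tag{19}$$

*Step 3: comparison with the oracle.* Put $v:=\hat x-x^{\rm or}$. Then $v_{S^c}=h_{S^c}$ and $\zeta_S=0$. Equation (19) becomes $\zeta-A^TAv=\lambda(t+r)$. By (12),

$$\langle\zeta,v\rangle\le\tfrac\lambda2\|v_{S^c}\|_1+\lambda^{4/3}\sqrt n\,\|v\|.$$

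Taking the inner product of (19) with $v$ therefore gives

$$\|Av\|^2+\tfrac\lambda2\|v_{S^c}\|_1\le\omega\|v\|,\qquad\omega:=(1+C_4)\lambda^{4/3}\sqrt n .$$

Definition 2(b) now implies

$$\|v\|\le K\sqrt{\omega\|v\|}+\frac{2K\omega}{\lambda\sqrt n}\|v\|.$$

For small $\lambda_0$, the last coefficient is at most $\frac12$. Hence $\|v\|\le4K^2\omega$. ∎

## Appendix E: Proof of Theorem 3

*Step 1: AMP is a proximal network.* Consider $A$ in (G), or $A_1$ in (SC). Fix an accuracy $\alpha'>0$, and stop (13) after sufficiently many iterations. Replace each $b^t$ by its deterministic limit. The maps $\eta_t$ are Lipschitz, the matrices have bounded norms, and the iterates have norm $O(\sqrt n)$. By induction, this replacement changes each of the finitely many iterates by $o(\sqrt n)$ in probability.

Each scalar posterior mean is nondecreasing and Lipschitz, so it is a multiple of a proximity operator. We thus obtain a separable network of size $O(n)$ whose error is at most $\alpha'\sqrt n$ with high probability. Its depth and gain depend on $\alpha'$, but not on $n$. The matrix ensemble does not depend on $\alpha'$.

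*Step 2: conditions (a) and (c).* Condition (a) of Definition 2 holds with high probability for some constant $K_0\ge1$. Let $B\ge1$ bound the density of $\mu_c$. Then $\mathbb P\{0<d(X)\le t\}\le2|\mathcal A|Bt$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the corresponding empirical fractions deviate by at most $n^{-1/4}$, uniformly in $t$, with high probability. This proves (c).

*Step 3: condition (b) in (G).* Let $\mathcal Z_\vartheta:=\{z:\|z\|\le1,\ \|z\|_1\le\vartheta\sqrt n\}$. A standard Gaussian variable $Z$ satisfies

$$\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}\qquad(t\ge0).\tag{20}$$

Use $\langle u,z\rangle\le t\|z\|_1+\|(|u|-t)_+\|\|z\|$ with $t=\vartheta^{-1/2}$. This gives

$$w(\mathcal Z_\vartheta)\le\chi(\vartheta)\sqrt n,\qquad\chi(\vartheta):=\sqrt\vartheta+e^{-1/(4\vartheta)},$$

and $\chi(\vartheta)\to0$ as $\vartheta\to0$.

The unit vectors $h$ with $\|h_{S^c}\|_1\le\vartheta\sqrt n$ thus form a set of width at most $\sqrt{|S|}+\chi(\vartheta)\sqrt n$. Since $|S|/n\to\varepsilon<\delta$, Fact 2 bounds $\|Ah\|$ below by a positive constant on this set, for small $\vartheta$ and with high probability. This proves (b) in (G).

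*Step 4: condition (b) in (SC).* Put $\eta:=(\delta-\delta_1)/16$. Choose $\alpha'\in(0,\frac14)$ with

$$BK_0e^8(4\alpha')^\eta\le e^{-1}.$$

Take a network $\mathcal N'$ from Step 1 with accuracy $\alpha'$. Let $\Gamma'$ be its Lipschitz bound, and put $c:=1/(2\Gamma')$. Let $V\subset\mathbb R^S$ be spanned by the right singular vectors of $(A_1)_S$ with singular value at most $c$, including its null space. We claim that $\dim V<\eta n$ with high probability.

Condition on $A_1$, $S$ and $x_{\star,S^c}$, and suppose that $j:=\dim V\ge\eta n$. Let $\mathcal G$ be the set of values of $x_{\star,S}$ for which

$$\|x_{\star,S}\|\le K_0\sqrt n,\qquad\|\mathcal N'(A_1x_\star)-x_\star\|\le\alpha'\sqrt n .$$

If two points of $\mathcal G$ differ by $v\in V$, then $\|v\|\le2\alpha'\sqrt n+\Gamma'c\|v\|$. Thus every slice of $\mathcal G$ parallel to $V$ has diameter at most $4\alpha'\sqrt n$.

A ball of radius $t\sqrt n$ in dimension $\ell$ has volume at most $t^\ell e^{4n}$, because $\int e^{-\pi\|x\|^2}dx=1$. By Fubini's theorem, the conditional probability of $\mathcal G$ is at most

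$$B^{|S|}K_0^{|S|-j}(4\alpha')^je^{8n}\le e^{-n}.$$

On the other hand, $x_{\star,S}\in\mathcal G$ with high probability. This proves the claim.

Now consider

$$\mathcal T:=\{h:\|h\|=1,\ \|A_1h\|\le\vartheta,\ \|h_{S^c}\|_1\le\vartheta\sqrt n\}.$$

Let $R$ be the pseudo-inverse of the restriction of $A_1$ to the orthogonal complement of $V$ in $\mathbb R^S$. Then $\|R\|\le1/c$ and $RA_1V=\{0\}$. For $h\in\mathcal T$, let $v$ and $z$ be its projections onto $V$ and $\mathbb R^{S^c}$. We have

$$h=v+RA_1h+(I-RA_1)z .$$

Consequently, with high probability,

$$w(\mathcal T)\le\sqrt n\Big(\sqrt\eta+\frac\vartheta c+\Big(1+\frac{K_0}c\Big)\chi(\vartheta)\Big)\le\tfrac13\sqrt{(\delta-\delta_1)n}$$

for a sufficiently small constant $\vartheta$. The matrix $A_2$ is independent of $\mathcal T$. By Fact 2, $\|A_2h\|\ge\frac12$ on $\mathcal T$ with high probability. Every unit vector therefore satisfies

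$$\|Ah\|+\|h_{S^c}\|_1/\sqrt n\ge\min\{\vartheta,\tfrac12\}.$$

This proves (b) in (SC).

*Step 5: conclusion.* Steps 2–4 fix a constant $K$ for which $(A,x_\star)$ is $K$-regular with high probability. Now define $\alpha$ by (8), and take a new network from Step 1 with this accuracy. In (SC), the network ignores the rows of $A_2$. Theorem 2 gives part 1).

For part 2), condition on a $K$-regular pair. Each $\zeta_i$ is centered Gaussian with variance at most $K^2\sigma^2$. By (20) and the choice of $\lambda$,

$$\mathbb E\|(|\zeta|-\lambda/2)_+\|^2\le K^2\sigma^4n .$$

This norm is a $K\sigma$-Lipschitz function of $\xi/\sigma$. By Gaussian concentration, it is at most $2K\sigma^2\sqrt n$ with high probability. Also $\|\xi\|\le2\sigma\sqrt n$ with high probability. For small $\sigma_0$, we therefore have $\lambda\le\lambda_0$ and (12). Theorem 2 gives part 2). ∎

## Appendix F: Proof of Proposition 1

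Let $K$ be as in Appendix E, and condition on $A$ with $\|A\|\le K$. We couple $(x_\star,\xi)$ with a second instance having the same conditional law.

Take an independent $u'\sim\mathsf N(0,I_n)$, and set

$$u:=\frac{A^T\xi}{K\sigma}+\Big(I-\frac{A^TA}{K^2}\Big)^{1/2}u' .$$

Then $u\sim\mathsf N(0,I_n)$. Let $x_i':=F(u_i)$, where $F$ is the nondecreasing map that transports $\mathsf N(0,1)$ to $\mu$. Since $F$ is nonconstant, $b:=\mathbb E[u_1F(u_1)]>0$. Let $\xi'$ be fresh noise. Given $A$, the pair $(x',\xi')$ has the same law as $(x_\star,\xi)$.

Let $\Pi$ be the projector onto the orthogonal complement of the range of $A_S$. Define $\Pi'$ in the same way for $x'$. The two oracle residuals are $\Pi\xi$ and $\Pi'\xi'$.

Gaussian conditioning gives $\xi=(\sigma/K)Au+\xi_0$, where $\xi_0$ is independent of $u$ and has covariance at most $\sigma^2I$. With $R:=A^T\Pi A$,

$$\langle\Pi\xi,Ax'\rangle=\frac\sigma Ku^TRx'+\langle\xi_0,\Pi Ax'\rangle .$$

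Given $(A,x_\star)$, this has mean $(\sigma b/K)\,\mathrm{tr}\,R$. Its variance is $O(\sigma^2n)$, because $\|R\|\le K^2$ and the pairs $(u_i,x_i')$ are i.i.d. with finite fourth moments.

Let $a_i$ be the $i$th column of $A$, with $i\notin S$. Apply Definition 2(b) to the vector with $h_i=1$, $h_S=-A_S^\dagger a_i$, and all other entries zero. This gives $\|\Pi a_i\|\ge K^{-1}-n^{-1/2}$. Hence $\mathrm{tr}\,R\ge(1-\varepsilon)n/(2K^2)$ with high probability.

By independence, $\langle\Pi\xi,Ax_\star\rangle$ and $\langle\Pi'\xi',A(x_\star-x')\rangle$ are $O(\sigma\sqrt n)$ in probability. Thus, for a constant $c_1>0$ independent of $\sigma$, with high probability,

$$\langle\Pi\xi-\Pi'\xi',A(x_\star-x')\rangle\le-c_1\sigma n.\tag{21}$$

Suppose that both instances have minimizers, $\hat x$ and $\hat x'$, within $c\sigma\sqrt n$ of their oracle estimators, where $c\le1$. Let $r,r'$ be their residuals. Then $A^Tr\in\lambda\partial\Psi(\hat x)$ and $A^Tr'\in\lambda\partial\Psi(\hat x')$. Monotonicity of $\partial\Psi$ gives

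$$\langle r-r',A(\hat x-\hat x')\rangle\ge0 .$$

The residuals are within $Kc\sigma\sqrt n$ of $\Pi\xi$ and $\Pi'\xi'$. With high probability, the fitted values are within $O(\sigma\sqrt n)$ of $Ax_\star$ and $Ax'$, and $\|A(x_\star-x')\|\le2K^2\sqrt n$. Together with (21), this yields

$$0\le\big(-c_1+C(c+\sigma)\big)\sigma n,$$

where $C$ depends only on $K$. This is impossible for small $c$ and $\sigma_1$. The two success events have equal probability, and their intersection has probability tending to zero. Each therefore has probability at most $\frac12+o(1)$. ∎
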